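# The Price of Forgetting in Anytime Methods for Stochastic Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast an anytime method for $\lambda$-strongly monotone, $L$-Lipschitz variational inequalities can forget its initial point when the noise variance $\sigma^2$ is unknown. The bound $O(c\sigma^2/(\lambda^2t)+t^{-c})$ of Ito et al. (2026) pays a factor $c$ in variance for the forgetting exponent $c$, and we ask whether this price is necessary.

For linear methods, which include every prescribed combination of step sizes, momentum, optimism, anchoring, averaging and restarts, it is. The least variance constant is $c^2/(4(c-1))$, up to a factor $1-9\lambda/L$, and plain gradient steps attain it. Moreover, a linear method that converges exponentially without noise fails to converge in mean square with noise.

For nonlinear methods there is no such price. We give a single-call method that knows only $\lambda$ and $L$ and has mean squared error $O(\|x_1-x^*\|^2e^{-\Omega(\lambda t/L)}+\sigma^2/(\lambda^2t))$ at every played iterate, with the optimal asymptotic variance constant $1$.

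## 1. Introduction

A variational inequality (VI) with operator $V$ on a convex set $\mathcal X$ asks for $x^*\in\mathcal X$ with $\langle V(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. Nash equilibria of monotone games are a standard example. When such a game is learned from noisy gradients, the point $x_t$ at which feedback is collected is also the profile that is played. One therefore wants *anytime last-iterate* guarantees, which bound the error of $x_t$ itself in every round.

If $V$ is $\lambda$-strongly monotone and $L$-Lipschitz, with $\kappa=L/\lambda$, this error has two sources. The effect of the initial point can be made to decay like $e^{-\Omega(t/\kappa)}$, and the effect of the noise like $\sigma^2/(\lambda^2t)$. Known schedules achieve both by using the horizon or the noise level. Without either, Ito, Tsuchiya, Ariu and Abe (2026, Theorem 6.5) show that, for each $c\ge2$, their regularized optimistic gradient (ROG) method can be tuned so that

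$$
\mathbf E\|x_t-x^*\|^2=O\left(\frac{c\,\sigma^2}{\lambda^2(t+t_0)}+\frac{D^2}{(1+t/t_0)^{c}}\right). \tag{1}
$$

Here $t_0=\lceil6c\kappa\rceil$ and $D$ is the diameter of $\mathcal X$. Their Remark 6.6 leaves exponential decay open.

The number $c$ occurs twice in (1), once as a benefit and once as a cost. This suggests the question of this paper: *what is the least variance compatible with a given speed of forgetting?*

*Table 1.* Bounds on $\mathbf E\|x_t-x^*\|^2$. The variance column gives the coefficient of $\sigma^2/(\lambda^2t)$. Explicit constants refer to $t\to\infty$.

| Method | Holds at | Uses $\sigma$ | Forgetting | Variance | Ref. |
|---|---|---|---|---|---|
| Extragradient | final round | no | $e^{-\Omega(t/\kappa)}$ | $O(1)$ | Gorbunov et al. (2022) |
| Operator extrapolation | epoch ends | yes | $e^{-\Omega(t/\kappa)}$ | $O(1)$ | Kotsalis et al. (2022) |
| ROG | every round | no | $t^{-c}$ | $O(c)$ | Ito et al. (2026) |
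| Any linear method | every round | no | $t^{-c}$ | $\ge(1-\frac9\kappa)\frac{c^2}{4(c-1)}$ | Thm. 5.1 |
| Any linear method, $\kappa>1$ | every round | no | $e^{-\Omega(t)}$ | no convergence | Thm. 5.4 |
| COG | every round | no | $e^{-\Omega(t/\kappa)}$ | $O(1)$, asymptotically $1$ | Thm. 6.1 |

**Contributions.** We first answer the question for *linear* methods, whose iterates are arbitrary prescribed linear combinations of past feedback. The classical step size $c/(2\lambda t)$ has forgetting exponent $c$ and variance constant $c^2/(4(c-1))$. We prove that no linear method improves this constant by more than the factor $1-9/\kappa$ (Theorem 5.1). Thus unlimited memory and time-varying coefficients give no advantage as $\kappa\to\infty$. For every $\kappa>1$, we also show that the cumulative variance is at least a constant multiple of the number of digits gained in the noiseless problem (Theorem 5.4).

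We then remove the trade-off with a nonlinear method, the *confined optimistic gradient (COG)* method. It has exponential forgetting and optimal variance in every round, without knowing the horizon, the noise level or the initial distance (Theorem 6.1). This improves (1) and provides the guarantee sought in Remark 6.6 of Ito et al. (2026). The noise only needs a bounded second moment. An uncoupled variant loses a factor equal to the number of players (Proposition 6.2).

The closest lower bounds we know concern momentum methods with constant coefficients (Mohammadi et al., 2022). Appendix A discusses these and other related results.

**Analysis overview.** On a planar affine problem with eigenvalue $a$, the noiseless error of a linear method is a polynomial in $a$. Its response to noise is a strictly triangular matrix whose squared Frobenius norm is the cumulative variance. We add a rank-one term to this matrix so that its eigenvalues lie on a level curve of the polynomial. Schur's inequality then bounds an area integral of the polynomial by the variance, and a potential-theoretic inequality turns this into the sharp constant.

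COG alternates short steps with long steps. The short steps measure the distance to the solution, up to statistical error. The long steps are confined to a ball of the measured radius, where noise can do little harm.

## 2. Notation and Problem Setup

The norm is Euclidean, $B(z,r)$ is a closed ball, and $\Pi_{\mathcal Y}$ is the projection onto $\mathcal Y$. We put $\log^+=\max\{\log,0\}$, and $\lesssim$ hides absolute constants.

The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and may be unbounded. For all $x,y\in\mathcal X$,

$$
\langle V(x)-V(y),x-y\rangle\ge\lambda\|x-y\|^2,\qquad\|V(x)-V(y)\|\le L\|x-y\| .
$$

The VI then has a unique solution $x^*$. The initial point $x_1\in\mathcal X$ is deterministic, and $D_1=\|x_1-x^*\|$.

In round $t$ the method plays $x_t\in\mathcal X$ and observes $\hat g_t=V(x_t)+\xi_t$. Conditionally on the past, $\xi_t$ has mean zero and second moment at most $\sigma^2$.

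We measure error by $\mathbf E\|x_t-x^*\|^2$. If $\mathcal X$ has diameter $D$ and $\|V\|\le U$, the gap function satisfies $\mathrm{Gap}(x)\le(U+LD)\|x-x^*\|$ (Ito et al., 2026, Lemma 4.2). Our upper bounds therefore also bound the squared gap.

## 3. Algorithms

### 3.1. Linear Methods

A *linear method* on $\mathcal X=\mathbb R^d$ plays

$$
x_t=x_1-\sum_{s<t}h_{t,s}\,\hat g_s . \tag{2}
$$

The real coefficients $h_{t,s}$ may depend on $t,s,\lambda,L$ in any way, but on nothing else. Without constraints, the regularized gradient (RG) and ROG methods of Ito et al. (2026) have this form under every schedule that depends only on $t,\lambda,L$. So does the extragradient method, when both of its queries count as played.

### 3.2. Confined Optimistic Gradient (COG) Method

A *run* on a closed convex set $\mathcal Y\subseteq\mathcal X$ from $z\in\mathcal Y$ is ROG without regularization. With rounds numbered locally, it sets $x_1=y_1=z$ and

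$$
y_{k+1}=\Pi_{\mathcal Y}(y_k-\eta_k\hat g_k),\qquad x_{k+1}=\Pi_{\mathcal Y}(y_{k+1}-\eta_{k+1}\hat g_k). \tag{3}
$$

A run of length $m$ plays $x_1,\dots,x_m$ and returns $y_{m+1}$.

Let $T_j=256^j\lceil6\kappa\rceil$, and give round $t$ the *clock value* $s=t+T_0-1$. COG starts from $z_0=x_1$. Epoch $j=0,1,\dots$ occupies the clock values $T_j\le s<T_{j+1}$ and has three parts.

1. **Probe.** For $T_j\le s<128T_j$, run on $\mathcal X$ from $z_j$ with step size $1/(\lambda s)$. Call the output $z_j'$, and set $r_j=\|z_j'-z_j\|$.
2. **Test.** If $j\ge1$ and $r_j>r_{j-1}/32$, leave the loop. Start a *final run* on $\mathcal X$ from $z_j'$ with step size $1/(\lambda s)$, and continue it forever.
3. **Sprint.** Otherwise, run for $128T_j$ rounds on $\mathcal X\cap B(z_j',r_j)$ from $z_j'$, with
$$\eta_k=\big(6L+\lambda\max\{k-64T_j,0\}\big)^{-1}.$$
Call the output $z_{j+1}$.

The numerical constants are chosen to keep the proofs short.

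## 4. Analysis Framework

### 4.1. Bias and Variance of a Linear Method

Identify $\mathbb R^2$ with $\mathbb C$. If $\operatorname{Re}a\ge1$ and $|a|\le\kappa$, then $V(x)=\lambda a(x-x^*)$ satisfies our assumptions. It is the operator of a quadratic two-player zero-sum game.

Fix $T$, and let $H=(\lambda h_{t,s})_{t,s\le T}$, a strictly lower triangular matrix. By (2), the vector of errors $(x_t-x^*)_{t\le T}$ equals

$$
(I+aH)^{-1}\big((x_1-x^*)\mathbf 1-\lambda^{-1}H\xi\big).
$$

Define

$$
p_t(a)=\big[(I+aH)^{-1}\mathbf 1\big]_t,\qquad F=(I+H)^{-1}H,\qquad v_t=\sum_{s<t}F_{t,s}^2 .
$$

Neither $p_t$ nor $v_t$ depends on $T\ge t$, and $p_t$ is a polynomial with $p_t(0)=1$. Without noise, $\|x_t-x^*\|=|p_t(a)|D_1$. For $a=1$ and independent centered noise of variance $\sigma^2$,

$$
\mathbf E\|x_t-x^*\|^2=p_t(1)^2D_1^2+v_t\,\frac{\sigma^2}{\lambda^2}. \tag{4}
$$

We call $v=\limsup_{t\to\infty}t\,v_t$ the *variance constant* of the method.

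### 4.2. Key Lemmas

The first two lemmas yield the lower bounds, and the third yields the upper bounds. All three are proved in Appendix B. We write $d^2w$ for area measure on $\mathbb C$.

**Lemma 4.1** (Area bound). *For $\alpha>0$, let $q(w)=\alpha\,\big(p_T(1-1/w)-p_T(1)\big)$. Then*

$$
\int_{\mathbb C}\log^+|q(w)|\,d^2w\le\frac\pi2S,\qquad\text{where }\ \sqrt S=\Big(\sum_{t\le T}v_t\Big)^{1/2}+\alpha\Big(v_T\sum_{t\le T}p_t(1)^2\Big)^{1/2}.
$$

**Lemma 4.2** (Half-plane bound). *Let $q$ be a polynomial in $1/w$ with no constant term and with $\int_{\mathbb C}\log^+|q|\,d^2w\le\frac\pi2S$. Let $A\ge0$ and $0<\varepsilon\le\frac14$. Suppose that $|q(w)|<e^{-A}$ whenever $\operatorname{Re}w\le0$ and $|w|\ge\varepsilon$. Then, for every $b\in[\frac12,1]$,*

$$
A+\log|q(1)|\le(b+8\varepsilon^3)A+\Big(\frac1{2b}+4\varepsilon\Big)S .
$$

**Lemma 4.3** (Pathwise bound for a run). *Consider a run (3) with $x^*\in\mathcal Y$ and $0<\eta_k\le1/(6L)$. Put*

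$$
\rho_k=\frac{1+\lambda\eta_k}{1+3\lambda\eta_k},\qquad P_{i,k}=\prod_{l=i+1}^k\rho_l,\qquad W_k=\sigma^2\sum_{i=1}^kP_{i,k}\eta_i^2 .
$$

*For every $k$, conditionally on the history before the run:*

*(a) $\mathbf E\|x_k-x^*\|^2\le30P_{0,k}\|z-x^*\|^2+48W_k$.*

*(b) $\|y_{k+1}-x^*\|\le4\sqrt{P_{0,k}}\,\|z-x^*\|+\nu$ almost surely, for some $\nu\ge0$ with $\mathbf E\nu^2\le65W_k$.*

In (b), the bound on $\nu$ does not involve $\|z-x^*\|$. This lets us analyze the random radius and the test of COG using only second moments.

## 5. Analysis of Linear Methods

### 5.1. Polynomial Forgetting

**Theorem 5.1.** *Let $c\ge2$. Suppose that a linear method with exact feedback satisfies $\|x_t-x^*\|^2\le C_0D_1^2t^{-c}$ for some constant $C_0$, all $t$, and all affine $\lambda$-strongly monotone, $L$-Lipschitz operators on $\mathbb R^2$. Then its variance constant satisfies*

$$
v\ge\Big(1-\frac9\kappa\Big)\frac{c^2}{4(c-1)} .
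$$

*Proof sketch.* Lemma 4.1 with $\alpha=\sqrt T$ gives $S\le(v+o(1))\log T$. The hypothesis gives $A\sim\frac{c-1}2\log T$, and $p_T(0)=1$ gives $\log|q(1)|\sim\frac12\log T$. Apply Lemma 4.2 with $b=c/(2(c-1))$. See Appendix C.1 for the full proof. $\square$

The matching upper bound is the classical calculation of Chung (1954), included in Appendix C.2.

**Proposition 5.2.** *The method $x_{t+1}=\Pi_{\mathcal X}(x_t-\frac c{2\lambda t}\hat g_t)$, with $c\ge2$, satisfies*

$$
\mathbf E\|x_t-x^*\|^2\le C_0(c,\kappa)\,D_1^2\,t^{-c}+(1+o(1))\frac{c^2}{4(c-1)}\frac{\sigma^2}{\lambda^2t}
$$

*on every instance of Section 2.*

This method does not use $L$. Hence, among linear methods that have exponent $c$ for every $L$, the least variance constant is exactly $c^2/(4(c-1))$.

*Remark* 5.3 (Projections). Theorem 5.1 also constrains RG and ROG on a disk centered at $x_1$. Suppose they guarantee error at most $C_0D_1^2t^{-c}+\bar v\sigma^2/(\lambda^2t)$ for all $t$, $x^*$ and $\sigma$. Taking $D_1$ and a bounded noise small enough keeps all projections inactive up to any given round. Thus the hypothesis of the theorem holds for the unprojected method, and $\bar v\ge v$.

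### 5.2. Faster Forgetting

The next result gives up the sharp constant. In return it covers faster decay and every $\kappa>1$, and it uses only one-dimensional quadratic minimization.

**Theorem 5.4.** *For every $\kappa>1$ there is $\theta>0$, which is an absolute constant for $\kappa\ge2$, with the following property. For a linear method, let $\beta_t=\max_{a\in[1,\kappa]}p_t(a)^2$. If $\sum_t\beta_t<\infty$, then*

$$
\sum_{t\le T}v_t\ge\theta\log\frac1{\beta_T}-O(1)\qquad\text{as }T\to\infty .
$$

The proof replaces Lemma 4.2 by the two-constants theorem; see Appendix C.3.

If $\beta_t$ decays faster than every power of $t$, the theorem gives $v=\infty$. If $\beta_t$ decays exponentially, it gives $\limsup_tv_t>0$. By (4), the played iterates then do not converge in mean square for any $\sigma>0$.

## 6. Analysis of the COG Method

### 6.1. Anytime Convergence

**Theorem 6.1.** *There is an absolute constant $C$ such that, on every instance of Section 2, COG satisfies*

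$$
\mathbf E\|x_t-x^*\|^2\le C\left(D_1^2\,e^{-t/(C\kappa)}+\frac{\sigma^2}{\lambda^2(t+\kappa)}\right)\qquad\text{for all }t\ge1, \tag{5}
$$

*and*

$$
\limsup_{t\to\infty}\ t\,\mathbf E\|x_t-x^*\|^2\le\frac{\sigma^2}{\lambda^2}. \tag{6}
$$

The theorem covers $\mathcal X=\mathbb R^2$, so it separates nonlinear from linear methods on the instances of Section 5.

The constant in (6) is the minimax one. For $V(x)=\lambda(x-x^*)$ on $\mathbb R^d$ with Gaussian noise, $t$ rounds amount to $t$ independent Gaussian observations of $x^*$, and the minimax risk is $\sigma^2/(\lambda^2t)$.

*Proof sketch.* If the ball $B(z_j',r_j)$ contains $x^*$, the sprint contracts the error exponentially, up to statistical error. If it does not, Lemma 4.3(b) shows that the whole ball lies within statistical error of $x^*$. The same lemma shows that the test fires only when the remaining error is statistical, so short steps suffice from then on. For (6), we show that the sprints contribute $o(1/t)$. See Appendices D.1 and D.2 for the full proof. $\square$

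### 6.2. Uncoupled Dynamics

In a game with $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, the radius $r_j$ involves all players. Suppose instead that they know a bound $D\ge D_1$. Set $R_0=D$ and $R_{j+1}=e^{-T_j/\kappa}R_j$. The *uncoupled variant* omits the test and runs sprint $j$ on

$$\prod_{i=1}^n\big(\mathcal X_i\cap B(z'_{j,i},R_j)\big).$$

Each player then needs only their own actions and feedback.

**Proposition 6.2.** *For an absolute constant $C$, the uncoupled variant satisfies*

$$
\mathbf E\|x_t-x^*\|^2\le Cn\left(D^2e^{-t/(C\kappa)}+\frac{\sigma^2}{\lambda^2(t+\kappa)}\right)\qquad\text{for all }t\ge1 .
$$

The proof is in Appendix D.3.

## 7. Discussion and Future Work

**Exact constants.** Theorem 5.1 is sharp as $\kappa\to\infty$. We have not determined the exact frontier for a fixed $\kappa$. For gradients of convex functions, Theorem 5.4 and Proposition 5.2 give the order $c$ but not the constant.

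**Uniformity.** Bound (5) is uniform over instances, whereas (6) is a limit for each fixed instance. We do not know whether the variance coefficient in (5) can be brought close to $1$.

**Remaining parameters.** COG uses $\lambda$ and $L$. It is also open whether uncoupled dynamics can avoid the factor $n$ and the knowledge of $D$.

## A. Related Work

**Prescribed schedules.** The effect of the step size on forgetting and variance is classical (Chung, 1954; Bach & Moulines, 2011). Stich (2019) obtains the optimal orders of both at a known horizon, with a constant phase followed by a decreasing phase. Gorbunov et al. (2022) use this schedule for VIs, and our sprint uses it too. Kotsalis et al. (2022) restart at times that depend on the noise level and the initial distance. The multistage method of Aybat et al. (2019) does not need the noise level, but its exponential term then relies on a first stage tuned to the horizon.

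**Speed and noise amplification.** Van Scoy & Lessard (2021) and Mohammadi et al. (2022) study convergence speed against stationary variance for constant-coefficient methods with short memory. Our lower bounds allow arbitrary memory and time dependence.

Complex eigenvalues and residual polynomials are standard in noiseless lower bounds for games (Azizian et al., 2020). Perturbation determinants are a classical tool for nonselfadjoint operators (Gohberg & Krein, 1969), and the averaging in Lemma B.1 is the device behind Cartan's identity in value distribution theory.

**Data-driven switching.** Reducing the step size once noise is detected goes back to Kesten (1958). Pesme et al. (2020) study a diagnostic based on distance travelled. Shrinking domains appear in Ghadimi & Lan (2013), with radii computed from known problem parameters. COG combines these ideas with a measured radius, which gives a guarantee in every round.

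**Monotone VIs.** Without strong monotonicity, Kim & Alacaoglu (2026) improve the anytime gap rate of Ito et al. (2026) from $t^{-1/5}$ to $t^{-1/4}$. Alacaoglu (2026), Ji et al. (2026) and Lee & Kim (2026) obtain near-optimal complexity under bounded variance. Those complexity bounds concern a returned point rather than every queried point.

## B. Auxiliary Lemmas

Let $g$ be a polynomial in $1/w$ with no constant term. For $|\zeta|=1$, factor

$$1-\zeta g(w)=\prod_j\big(1-\omega_j(\zeta)/w\big),\qquad\omega_j(\zeta)\ne0 .$$

Let $\mu_g$ be the counting measure of the $\omega_j(\zeta)$, averaged over uniform $\zeta$. It is a finite measure supported on the compact set $\{|g|=1\}\subset\mathbb C\setminus\{0\}$.

**Lemma B.1.** *For $w\neq0$ and $0<R\le\infty$,*

$$
\log^+|g(w)|=\int\log\Big|1-\frac\omega w\Big|\,d\mu_g(\omega),\qquad
\int_{|w|<R}\log^+|g|\,d^2w\ge\frac\pi2\int_{|\omega|<R}|\omega|^2\,d\mu_g(\omega).
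$$

*The second relation is an equality when $R=\infty$.*

*Proof.* By Jensen's formula, the mean of $\log|1-\zeta y|$ over $|\zeta|=1$ is $\log^+|y|$. This gives the first identity. Applying the formula again, the mean of $\log^+|g|$ on $|w|=\rho$ is $\int\log^+(|\omega|/\rho)\,d\mu_g$. Integrate this against $2\pi\rho\,d\rho$ over $(0,R)$, and use

$$\int_0^{|\omega|}2\pi\rho\log(|\omega|/\rho)\,d\rho=\frac\pi2|\omega|^2 .\qquad\square$$

Let $\phi(\rho)=\log\rho$ for $\rho\ge1$ and $\phi(\rho)=(\rho^2-1)/2$ for $\rho\le1$. By Jensen's formula, $\phi(|\omega-1|)$ is the mean of $\log|w-\omega|$ over $w\in B(1,1)$. Define

$$K(\omega)=\log|\omega+1|-\phi(|\omega-1|).$$

**Lemma B.2.** *For $b\in[\frac12,1]$, let $\Phi(\omega)=\log\left|\frac{1+\omega}{1-\omega}\right|-bK(\omega/b)$. Then:*

- *$\Phi(\omega)\ge0$ if $\operatorname{Re}\omega\ge0$;*
- *$|\Phi(\omega)|\le4|\omega|^3$ if $\operatorname{Re}\omega\le0$ and $|\omega|\le\frac14$.*

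*Proof.* The function $K$ is $C^1$ on the closed right half-plane. We claim that $N=K-\langle\omega,\nabla K\rangle$ is nonnegative there.

On $B(1,1)$, put $r=|\omega|^2$ and $y=r+2\operatorname{Re}\omega\ge0$. Then $2K=\log(1+y)-r+2\operatorname{Re}\omega$, and therefore

$$
2N=\Big(\log(1+y)-\frac y{1+y}\Big)+\Big(r-\frac r{1+y}\Big)\ge0 .
$$

On the rest of the half-plane, $K=\log|(\omega+1)/(\omega-1)|$. There $N$ is harmonic, vanishes on the imaginary axis, and tends to $0$ at infinity. The minimum principle proves the claim.

Since $\frac{\partial}{\partial b}[bK(\omega/b)]=N(\omega/b)\ge0$ and $\phi\ge\log$, we obtain

$$bK(\omega/b)\le K(\omega)\le\log\Big|\frac{1+\omega}{1-\omega}\Big| .$$

For the second assertion, $|\omega/b-1|\ge1$ and $|\omega/b|\le\frac12$. Expanding both logarithms gives

$$\Phi(\omega)=2\operatorname{Re}\sum_{k=3,5,\dots}(1-b^{1-k})\frac{\omega^k}k .$$

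Using $|1-b^{1-k}|\le2^{k-1}$, we get $|\Phi(\omega)|\le\frac23\cdot\frac{4|\omega|^3}{1-4|\omega|^2}\le4|\omega|^3$. $\square$

### B.1. Proof of Lemma 4.1

Let $p=(p_t(1))_{t\le T}$, and let $f^\top$ be the last row of $F$. For $a=1-1/w$ we have $I+aH=(I+H)(I-F/w)$. Hence

$$(p_t(a))_{t\le T}=(I-F/w)^{-1}p=p+F(wI-F)^{-1}p,$$

so $q(w)=\alpha f^\top(wI-F)^{-1}p$.

For $|\zeta|=1$, set $M_\zeta=F+\zeta\alpha\,pf^\top$. Since $F$ is strictly lower triangular, the matrix determinant lemma gives

$$
\det(I-M_\zeta/w)=1-\zeta q(w).
$$

Thus the $\omega_j(\zeta)$ associated with $q$ are the nonzero eigenvalues of $M_\zeta$. By Schur's inequality,

$$
\sum_j|\omega_j(\zeta)|^2\le\|M_\zeta\|_{\mathrm F}^2\le\big(\|F\|_{\mathrm F}+\alpha\|f\|\|p\|\big)^2=S .
$$

Average over $\zeta$ and apply Lemma B.1 with $R=\infty$. $\square$

### B.2. Proof of Lemma 4.2

We may assume $A+\log|q(1)|>0$. Let $g=e^Aq$, $\mu=\mu_g$ and $u=\log^+|g|$. By hypothesis, $\mu$ is supported in $\{\operatorname{Re}\omega>0\}\cup\{|\omega|<\varepsilon\}$, and $u(-1)=u(-b)=0$.

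Let $\bar u$ be the mean of $u$ over $B(b,b)$. The mean of $\log|1-\omega/w|$ over that disk is $\phi(|\omega/b-1|)$, because $\phi(1)=0$. Lemma B.1 therefore gives

$$
u(1)=u(1)-u(-1)=-\int\log\Big|\frac{1+\omega}{1-\omega}\Big|\,d\mu,\qquad
\bar u=\bar u-u(-b)=-\int K(\omega/b)\,d\mu .
$$

By Lemma B.2 and then Lemma B.1,

$$
u(1)-b\bar u=-\int\Phi\,d\mu\le4\varepsilon\int_{|\omega|<\varepsilon}|\omega|^2\,d\mu\le\frac{8\varepsilon}\pi\int_{|w|<\varepsilon}u\,d^2w .
$$

Since $u\le A+\log^+|q|$, we have

$$\bar u\le A+\frac S{2b^2},\qquad\int_{|w|<\varepsilon}u\,d^2w\le\pi\varepsilon^2A+\frac\pi2S .$$

Substituting these bounds and $u(1)=A+\log|q(1)|$ proves the lemma. $\square$

### B.3. Proof of Lemma 4.3

We use the potential of Ito et al. (2026, Lemma 6.4), but keep the noise terms and sharpen the contraction factor. Let $e=\|z-x^*\|$. For $k\ge2$, let

$$a_k=\|y_k-x^*\|^2+\tfrac12\|x_{k-1}-y_k\|^2 .$$

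**One step.** For $k\ge2$, the two projections give

$$
\begin{aligned}
2\eta_k\langle\hat g_k,y_{k+1}-x^*\rangle&\le\|y_k-x^*\|^2-\|y_{k+1}-x^*\|^2-\|y_k-y_{k+1}\|^2,\\
2\eta_k\langle\hat g_{k-1},x_k-y_{k+1}\rangle&\le\|y_k-y_{k+1}\|^2-\|x_k-y_{k+1}\|^2-\|x_k-y_k\|^2 .
\end{aligned}
$$

Adding them and using Young's inequality,

$$
a_{k+1}\le\|y_k-x^*\|^2-\|x_k-y_k\|^2-2\eta_k\langle\hat g_k,x_k-x^*\rangle+2\eta_k^2\|\hat g_k-\hat g_{k-1}\|^2 .
$$

Because $8\eta_k^2L^2\le\frac14$, the last term is at most

$$\tfrac14\|x_k-y_k\|^2+\tfrac14\|x_{k-1}-y_k\|^2+8\eta_k^2\big(\|\xi_k\|^2+\|\xi_{k-1}\|^2\big).$$

Strong monotonicity gives $\langle V(x_k),x_k-x^*\rangle\ge\lambda\|x_k-x^*\|^2$. The Cauchy–Schwarz inequality gives

$$2\lambda\eta_k\|x_k-x^*\|^2+\tfrac23\|x_k-y_k\|^2\ge(1-\rho_k)\|y_k-x^*\|^2 .$$

Since $\rho_k\ge\frac79$, we conclude that

$$
a_{k+1}\le\rho_ka_k-2\eta_k\langle\xi_k,x_k-x^*\rangle+8\eta_k^2\big(\|\xi_k\|^2+\|\xi_{k-1}\|^2\big).
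$$

For the first round, $x^*=\Pi_{\mathcal Y}(x^*-\eta_1V(x^*))$ implies

$$\|y_2-x^*\|\le\tfrac76e+\eta_1\|\xi_1\|,\qquad\|x_1-y_2\|\le\tfrac{13}6e+\eta_1\|\xi_1\| .$$

Hence $a_2\le10\rho_1e^2+3\eta_1^2\|\xi_1\|^2$.

**Part (a).** Unrolling yields $a_{k+1}\le10P_{0,k}e^2+M+Q$, where $Q\ge0$, $\mathbf EQ\le16W_k$, and

$$M=-2\sum_{i=2}^kP_{i,k}\eta_i\langle\xi_i,x_i-x^*\rangle .$$

We have $\mathbf EM=0$ and $\|x_k-x^*\|^2\le3a_{k+1}$, which proves (a).

**Part (b).** The case $\sigma=0$ is immediate, so assume $\sigma>0$. The terms of $M$ are martingale differences. Using (a) and $P_{i,k}W_i\le W_k$,

$$
\mathbf EM^2\le4\sigma^2\sum_iP_{i,k}^2\eta_i^2\big(30P_{0,i}e^2+48W_i\big)\le4W_k\big(30P_{0,k}e^2+48W_k\big).
$$

Put $\Gamma=6P_{0,k}e^2+W_k$ and $\nu^2=W_k+M^2/(4\Gamma)+Q$. Since $M\le\Gamma+M^2/(4\Gamma)$, we get $a_{k+1}\le16P_{0,k}e^2+\nu^2$. Moreover, $\mathbf E\nu^2\le(1+48+16)W_k$. $\square$

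## C. Deferred Proofs for Linear Methods

### C.1. Proof of Theorem 5.1

We may assume $v<\infty$ and $\kappa>9$. The hypothesis says that $|p_t(a)|^2\le C_0t^{-c}$ whenever $\operatorname{Re}a\ge1$ and $|a|\le\kappa$.

Apply Lemma 4.1 with $\alpha=\sqrt T$. We have $\sum_tp_t(1)^2\le2C_0$, $Tv_T=O(1)$ and $\sum_{t\le T}v_t\le(v+o(1))\log T$. Hence $S\le(v+o(1))\log T$.

Let $\varepsilon=1/(\kappa-1)$. If $\operatorname{Re}w\le0$ and $|w|\ge\varepsilon$, then $a=1-1/w$ satisfies $\operatorname{Re}a\ge1$ and $|a|\le\kappa$. For such $w$,

$$|q(w)|<3\sqrt{C_0}\,T^{(1-c)/2}=:e^{-A},$$

and $A\ge0$ for large $T$. Also, $q(1)=\sqrt T(1-p_T(1))$ and $p_T(1)\to0$.

Apply Lemma 4.2, divide by $\log T$, and let $T\to\infty$:

$$
\frac c2\le(b+8\varepsilon^3)\frac{c-1}2+\Big(\frac1{2b}+4\varepsilon\Big)v .
$$

Take $b=c/(2(c-1))\in(\frac12,1]$. Since $16\varepsilon^2\le1$, this gives $\frac c4(1-\varepsilon)\le\frac v{2b}(1+8\varepsilon)$. Therefore

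$$
v\ge\frac{c^2}{4(c-1)}\cdot\frac{\kappa-2}{\kappa+7}\ge\Big(1-\frac9\kappa\Big)\frac{c^2}{4(c-1)} .\qquad\square
$$

### C.2. Proof of Proposition 5.2

Let $a_t=\mathbf E\|x_t-x^*\|^2$. Nonexpansiveness of the projection and $x^*=\Pi_{\mathcal X}(x^*-\eta V(x^*))$ give

$$
a_{t+1}\le\exp\Big(-\frac ct+\frac{c^2\kappa^2}{4t^2}\Big)a_t+\frac{c^2\sigma^2}{4\lambda^2t^2}.
$$

The product of the exponential factors over rounds $s+1,\dots,t-1$ is at most $(1+\epsilon_s)(s/t)^c$, where $\epsilon_s\to0$ depends only on $s,c,\kappa$. Unroll the recursion and use $t^{-c}\sum_{s<t}(1+\epsilon_s)s^{c-2}\sim1/((c-1)t)$. $\square$

### C.3. Proof of Theorem 5.4

Apply Lemma 4.1 with $\alpha=(\sum_{t\ge1}\beta_t)^{-1/2}$, so that $S\le4\sum_{t\le T}v_t$. The function

$$\psi(z)=\log\big(\alpha|p_T(1+z)-p_T(1)|\big)$$

is subharmonic. The substitution $w=-1/z$ gives $\int\max\{\psi,0\}\,|z|^{-4}d^2z\le\frac\pi2S$. By the sub-mean inequality on unit disks, $\psi\le(\kappa+1)^4S/2$ on $|z|\le\kappa$. On the segment $[0,\kappa-1]$ we have $\psi\le\log(2\alpha\sqrt{\beta_T})$.

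We use the two-constants theorem (Ransford, 1995, Section 4.3). If a subharmonic function on a bounded domain is at most $M_1$ everywhere, and at most $M_0$ on a part of the boundary with harmonic measure $\varpi$ at $z$, then its value at $z$ is at most $\varpi M_0+(1-\varpi)M_1$.

Take the domain $\{|z|<\kappa\}\setminus[0,\kappa-1]$ and $z=-1$. The slit has harmonic measure $\varpi>0$, depending only on $\kappa$. Thus

$$
\psi(-1)\le\varpi\log\big(2\alpha\sqrt{\beta_T}\big)+2(\kappa+1)^4\sum_{t\le T}v_t .
$$

Since $\psi(-1)\to\log\alpha$, the claim holds with $\theta=\varpi/(4(\kappa+1)^4)$. For $\kappa\ge2$, apply it with $2$ in place of $\kappa$, which can only decrease $\beta_t$. $\square$

## D. Deferred Proofs for the COG Method

We index rounds by their clock value $s$. Put

$$
e_j=\|z_j-x^*\|,\qquad e_j'=\|z_j'-x^*\|,\qquad\sigma_j^2=\frac{\sigma^2}{\lambda^2T_j},\qquad\chi_j=e^{-T_j/\kappa}\le\frac1{400}.
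$$

Note that $\sigma_{j+1}=\sigma_j/16$, and that all step sizes are at most $1/(6L)$.

For step sizes $1/(\lambda s)$ with $s=s_0,s_0+1,\dots,s_1-1$ and $s_0\ge6$, the factors $\rho=(s+1)/(s+3)$ telescope. Over such a stretch, the quantities in Lemma 4.3 satisfy

$$
P=\frac{(s_0+1)(s_0+2)}{(s_1+1)(s_1+2)}\le\Big(\frac{4s_0}{3s_1}\Big)^2,\qquad W\le\frac{3\sigma^2}{\lambda^2s_1}. \tag{7}
$$

**Probes.** Lemma 4.3(b) and (7) give

$$
e_j'\le\frac{e_j}{24}+\nu_j, \tag{8}
$$

where $\mathbf E\nu_j^2\lesssim\sigma_j^2$ conditionally on the history before the probe. Since $e_j\le r_j+e_j'$ and $r_j\le e_j+e_j'$, it follows that

$$
e_j'\le\frac{r_j}2+2\nu_j,\qquad r_j\le2e_j+\nu_j . \tag{9}
$$

**Sprints.** In the first half of a sprint, $\rho=1-2/(6\kappa+3)\le e^{-2/(9\kappa)}$. At its midpoint, therefore,

$$4\sqrt P\le4e^{-64T_j/(9\kappa)}\le\chi_j,\qquad W\le\frac{\sigma^2}{8\kappa\lambda^2}.$$

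The second half is covered by (7), with $s_0=6\kappa+1$ and $s_1=s_0+64T_j$. At the end of the sprint,

$$W\le\Big(\frac{4s_0}{3s_1}\Big)^2\frac{\sigma^2}{8\kappa\lambda^2}+\frac{3\sigma^2}{\lambda^2s_1}\lesssim\sigma_j^2 .$$

Thus, whenever the set used in the sprint contains $x^*$,

$$
e_{j+1}\le\chi_je_j'+\nu_j',\qquad\mathbf E\nu_j'^{\,2}\lesssim\sigma_j^2 . \tag{10}
$$

We set $\nu_j'=0$ if that set does not contain $x^*$. We also set $\nu_j$ or $\nu_j'$ to zero if the corresponding phase does not take place.

### D.1. Proof of Theorem 6.1 (Finite-Time Bound)

Let $J\in\{1,2,\dots,\infty\}$ be the epoch in which the test fires. Probe $j$ takes place on $\{J\ge j\}$, and sprint $j$ on $\{J>j\}$.

**One epoch.** Suppose $J>j$. If $e_j'\le r_j$, then (10) applies. Otherwise (9) gives $r_j<e_j'\le4\nu_j$, so $e_{j+1}\le e_j'+r_j\le8\nu_j$. With $\delta_j=8\nu_j+\nu_j'$, in both cases

$$
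e_{j+1}\le\chi_j\min\{e_j',r_j\}+\delta_j,\qquad\mathbf E\delta_j^2\lesssim\sigma_j^2 . \tag{11}
$$

Let $b_j^2=\mathbf E[e_j^2\mathbf 1_{J\ge j}]$. By (8) and (11), $b_{j+1}\le\chi_jb_j+O(\sigma_j)$. Since $16\chi_j\le\frac1{25}$,

$$
b_j\le D_1\prod_{i<j}\chi_i+O(\sigma_j). \tag{12}
$$

**Before the final run.** Let $T_j\le s<T_{j+1}$. If $s<128T_j$, Lemma 4.3(a) gives

$$\mathbf E\big[\|x_s-x^*\|^2\mathbf 1_{J\ge j}\big]\lesssim b_j^2+\sigma_j^2 .$$

During sprint $j$ we have $\|x_s-x^*\|\le e_j'+r_j\le3e_j+2\nu_j$, which gives the same bound on $\{J>j\}$.

For $j\ge1$, the product in (12) is at most $e^{-T_{j-1}/\kappa}\le e^{-s/(256^2\kappa)}$. For $j=0$ we have $s\lesssim\kappa$. Since $\sigma_j^2\lesssim\sigma^2/(\lambda^2s)$ and $s\ge t+\kappa$, these contributions obey (5).

**The final run.** On $\{J=j\}$, the test, (9) and (11) imply

$$
\frac{r_{j-1}}{32}<r_j\le2e_j+\nu_j\le\frac{r_{j-1}}{200}+2\delta_{j-1}+\nu_j .
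$$

Hence $r_{j-1}\lesssim\delta_{j-1}+\nu_j$. By (11) and (8), also $e_j'\lesssim\delta_{j-1}+\nu_j$, so $\mathbf E[e_j'^{\,2}\mathbf 1_{J=j}]\lesssim\sigma_j^2$.

The event $\{J=j\}$ is determined when the final run starts. By Lemma 4.3(a) and (7), the final run's contribution to $\mathbf E\|x_s-x^*\|^2$ is at most a constant times

$$
\sum_{j:\,128T_j\le s}\Big(\frac{T_j^2}{s^2}\sigma_j^2+\Pr(J=j)\frac{\sigma^2}{\lambda^2s}\Big)\lesssim\frac{\sigma^2}{\lambda^2s}.
$$

This proves (5). $\square$

### D.2. Proof of Theorem 6.1 (Asymptotic Constant)

In this subsection, $O(\cdot)$ and $o(\cdot)$ may depend on the instance.

**Sprints are negligible.** All iterates of sprint $j$ lie within $Z_j=(e_j'+r_j)\mathbf 1_{J>j}$ of $x^*$. We claim that

$$
T_j\,\mathbf EZ_j^2\to0 . \tag{13}
$$

By (9) and $e_j'\le e_j+r_j$,

$$Z_j\le2\big(r_j+\min\{e_j,\nu_j\}\big)\mathbf 1_{J>j}.$$

On $\{J>j\}$ we have $r_j\le32^{-j}r_0$, so $T_j\mathbf E[r_j^2\mathbf 1_{J>j}]\le4^{-j}T_0\mathbf Er_0^2\to0$. For the other term, conditioning on the history before probe $j$ gives

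$$
T_j\,\mathbf E\big[\min\{e_j^2,\nu_j^2\}\mathbf 1_{J\ge j}\big]\lesssim\mathbf E\big[\min\{T_je_j^2,\sigma^2/\lambda^2\}\mathbf 1_{J\ge j}\big].
$$

The integrand on the right is bounded, and it is eventually zero on $\{J<\infty\}$.

On $\{J=\infty\}$, we have $\|z_{j+1}-z_j\|\le2\cdot32^{-j}r_0$, so $z_j$ converges. Its limit is almost surely $x^*$, because $b_j\to0$. Thus $e_j\le3\cdot32^{-j}r_0$ and $T_je_j^2\to0$. Dominated convergence proves (13).

**The remaining rounds.** Let $I_s$ indicate that round $s$ belongs to a probe or to the final run. It is known before that round. When $I_s=1$, the step size is $\eta=1/(\lambda s)$, and either $x_s=y_s$ or $\|x_s-y_s\|\le\eta\|\hat g_{s-1}\|$. By (5),

$$
\mathbf E\big[I_s\|x_s-y_s\|^2\big]=O(s^{-2}),\qquad\mathbf E\big[I_s\|y_s-x^*\|^2\big]=O(s^{-1}).
$$

When $I_s=1$, the conditional expectation of $\|y_{s+1}-x^*\|^2$ is at most

$$
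\begin{aligned}
&\|y_s-x^*-\eta(V(x_s)-V(x^*))\|^2+\eta^2\sigma^2\\
&\quad\le\Big(1-\frac2s\Big)\|y_s-x^*\|^2+2\eta L\|x_s-y_s\|\|y_s-x^*\|+\eta^2L^2\|x_s-x^*\|^2+\eta^2\sigma^2 .
\end{aligned}
$$

For $Y_s=(s-1)(s-2)\|y_s-x^*\|^2$, this gives

$$\mathbf E[I_s(Y_{s+1}-Y_s)]\le\frac{\sigma^2}{\lambda^2}+O(s^{-1/2}).$$

Each run starts at the output of the previous one. A complete or partial sprint $j$ increases $Y$ by at most $T_{j+1}^2Z_j^2$. Summing and using (13), we obtain $\mathbf EY_s\le s\sigma^2/\lambda^2+o(s)$.

Finally, for $T_j\le s<T_{j+1}$, we have $\mathbf E\|x_s-y_s\|^2\le O(s^{-2})+4\mathbf EZ_j^2=o(1/s)$. This proves (6). $\square$

### D.3. Proof of Proposition 6.2

Inequalities (8) and (10) remain valid. Let

$$\Lambda_j=(e_j'+\sqrt nR_j)\mathbf 1_{e_j'>R_j}.$$

Suppose first that $e_j'\le R_j$. Then the set used in the sprint contains $x^*$, so $e_{j+1}'\le R_{j+1}/24+\nu_j'+\nu_{j+1}$. Either $\Lambda_{j+1}=0$, or $R_{j+1}<e_{j+1}'\le2(\nu_j'+\nu_{j+1})$.

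Suppose instead that $e_j'>R_j$. Then $e_{j+1}\le\Lambda_j$ and $\sqrt nR_{j+1}\le\Lambda_j/400$, so $\Lambda_{j+1}\le\Lambda_j/24+\nu_{j+1}+\Lambda_j/400$.

In both cases,

$$
\Lambda_{j+1}\le\frac{\Lambda_j}{20}+4\sqrt n\,(\nu_j'+\nu_{j+1}).
$$

Since $e_0\le R_0$, the first argument also gives $\Lambda_0\le4\sqrt n\,\nu_0$. As $\sigma_{j+1}=\sigma_j/16$, induction yields $\mathbf E\Lambda_j^2\lesssim n\sigma_j^2$.

Every iterate of sprint $j$, including $z_{j+1}$, lies within $\Lambda_j+2\sqrt nR_j$ of $x^*$. Its mean squared error is therefore $O(n(R_j^2+\sigma_j^2))$. By Lemma 4.3(a), the same holds throughout probe $j+1$, and probe $0$ has error $O(D^2+\sigma_0^2)$.

The rounds of sprint $j$ and probe $j+1$ have $t+\kappa\le s\lesssim T_j$. The bound follows from $R_j\le De^{-T_{j-1}/\kappa}$ for $j\ge1$, and from $T_0\lesssim\kappa$. $\square$
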